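\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{An Elementary Analysis of the Trace Method\\ for Testing Causality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Telling cause from effect is a basic problem in the analysis of high dimensional data. The \emph{linear trace method} approaches it through the fact that the normalized trace is nearly multiplicative on matrices in random relative position. \citet{jhpw} proved a sub-Gaussian tail bound for this approximation, using the concentration theorem for Lipschitz functions on $SO(n)$. We give a one-page proof of their bound, with the explicit constant $1/4$, that assumes no concentration theorem. It consists of differentiating one expectation along a rotation of two coordinates. Combining the same step with an interpolation argument, we also obtain a self-contained proof of their extension to nonlinear trace functionals, for every real exponent $p\ge1$.
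\end{abstract}

\section{Introduction}

A model that predicts $Y$ well from $X$ need not say which of the two variables drives the other. When interventions are unavailable, the direction has to be read from some asymmetry of the observed distribution. One source of asymmetry is the principle that the distribution of a cause is unrelated to the mechanism that turns it into the effect \citep{peters}. This paper concerns the probabilistic estimate that makes this principle quantitative for linear mechanisms in high dimension.

Suppose that $X\in\R^n$ has covariance $\Sigma_{XX}$ and that $Y=AX+E\in\R^m$, with noise $E$ independent of $X$. Write $\tau_n=\frac1n\Tr$ for the normalized trace. The \emph{Trace Method} of \citet{jhs}, developed further by \citet{zjz}, compares the Delta estimator
\[
\Delta_{X\to Y}:=\log\frac{\tau_m(A\Sigma_{XX}A^\top)}{\tau_m(AA^\top)\,\tau_n(\Sigma_{XX})}
\]
with its counterpart for the reverse direction. To justify the method, one takes $\Sigma_{XX}=UCU^\top$ with $U$ Haar-distributed on the orthogonal group $O(n)$, and shows that
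\begin{equation}\label{eq:dev}
\tau_m(AUCU^\top A^\top)-\tau_n(C)\,\tau_m(AA^\top)
\end{equation}
is unlikely to be large. \citet{jhs} approached this through L\'evy's lemma on the sphere. \citet{jhpw} pointed out a gap in that argument, and their main theorem gives a bound that is smaller by a factor of order at least $\sqrt m$. Theirs is the only proof of the improved bound that we know of. It estimates a Lipschitz constant and then invokes concentration of measure on $SO(n)$, a theorem going back to \citet{gm}. Most of the difficulty lies in that theorem, whose standard proofs combine a Ricci curvature computation with an isoperimetric or logarithmic Sobolev inequality \citep[Chapter~5]{book}.

Our main contribution is a direct proof of the same bound (Theorem~\ref{thm:linear}). The deviation \eqref{eq:dev} is a weighted sum of differences $M_{ii}-M_{jj}$ of diagonal entries of $M=UCU^\top$. Up to sign, each such difference is the derivative of the entry $M_{ij}$ under a rotation of the $(i,j)$ plane. One integration by parts therefore controls the moment generating function.

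The technique belongs to Stein's method. We take from \citet{chatterjee} the idea of turning a symmetry identity into a differential inequality for the moment generating function; his treatment of Hoeffding's permutation statistic by transpositions is a discrete analogue of our argument. The infinitesimal form of the method, and its suitability for eigenfunctions of the Laplacian, appear in \citet{eigen}. Closest to our setting, \citet{mm} use Stein's method to compare this very statistic with a Gaussian in Wasserstein and total variation distance. Such estimates do not give sub-Gaussian tails. What we add is the observation that, in an eigenbasis of $A^\top A$, the Stein identity takes three lines, and that its weight is bounded pointwise by exactly the spectral quantity of \citet{jhpw}.

Those authors also treat the functionals $\tau_m((AUCU^\top A^\top)^p)$. As a second contribution, we prove this extension without assuming concentration on $SO(n)$ either (Theorem~\ref{thm:nonlinear}). For this we adapt the interpolation that Maurey and Pisier used for Gaussian measure \citep{pisier}; see \citet{bv} for other non-Gaussian versions. We do not revisit the separate results of \citet{jhpw} on ridge regression.

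Section~\ref{sec:linear} states the main theorem and contains its entire proof. Section~\ref{sec:nonlinear} handles the nonlinear functionals, and Section~\ref{sec:conclusion} concludes.

\section{Concentration for the Trace Method}

\subsection{A Direct Proof of the Linear Bound}\label{sec:linear}

We begin by fixing the setting.

\begin{definition}[Randomly rotated covariance]\label{def:model}
Fix $A\in\R^{m\times n}$ and a symmetric positive semidefinite $C\in\R^{n\times n}$. The covariance of the cause is $\Sigma_{XX}=UCU^\top$, where $U$ is Haar-distributed on $O(n)$. We list the eigenvalues of $A^\top A$ as $\beta_1\ge\dots\ge\beta_n\ge0$ and those of $C$ as $\gamma_1\ge\dots\ge\gamma_n\ge0$, and we set
\[
S:=\sum_{i=1}^n\beta_i^2\gamma_i^2 .
\]
\end{definition}

The following is Theorem~2.3 of \citet{jhpw}, with $1/4$ in place of their unspecified universal constant.

\begin{theorem}\label{thm:linear}
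In the setting of Definition~\ref{def:model}, for every $\eps\ge0$,
\[
\bigl|\tau_m(AUCU^\top A^\top)-\tau_n(C)\,\tau_m(AA^\top)\bigr|
\le\frac{\eps}{m}\sqrt{\sum_{i=1}^n\beta_i^2\gamma_i^2}
\]
with probability at least $1-2\exp(-n\eps^2/4)$. In particular, for $0<\delta<1$ the bound holds with confidence $1-\delta$ when $\eps=2\sqrt{\log(2/\delta)/n}$.
\end{theorem}

The explicit constant gives a numerical threshold for the Delta estimator: if $A$ and $C$ are nonzero, then with confidence $1-\delta$,
\[
\bigl|e^{\Delta_{X\to Y}}-1\bigr|\le\frac{2\sqrt{nS\log(2/\delta)}}{\Tr(AA^\top)\,\Tr(C)} .
\]

The proof uses two observations. The first is integration by parts on a circle. For $i<j$, put $J_{ij}=e_ie_j^\top-e_je_i^\top$, so that $R_\theta=e^{\theta J_{ij}}$ is a rotation of the $(i,j)$ coordinate plane. For a smooth function $F$ of a matrix, define
\[
\partial_{ij}F(M):=\frac{d}{d\theta}\Big|_{\theta=0}F(R_\theta MR_\theta^\top).
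\]
In particular, $\partial_{ij}M=J_{ij}M-MJ_{ij}$.

\begin{lemma}\label{lem:parts}
Let $M$ be a bounded random matrix such that $RMR^\top$ has the same law as $M$ for all $R\in SO(n)$. Then $\E[\partial_{ij}F(M)]=0$ for every smooth $F$.
\end{lemma}

\begin{proof}
The quantity $\E F(R_\theta MR_\theta^\top)$ does not depend on $\theta$. Since $M$ is bounded, we may differentiate under the expectation.
\end{proof}

The second is a classical rearrangement inequality, a case of von Neumann's trace inequality.

\begin{lemma}\label{lem:rearr}
If $a_1\ge\dots\ge a_n\ge0$, $b_1\ge\dots\ge b_n\ge0$ and $U\in O(n)$, then $\sum_{i,k}a_ib_kU_{ik}^2\le\sum_ia_ib_i$.
\end{lemma}

\begin{proof}
Both sides are bilinear in $(a,b)$, and $a$ and $b$ are nonnegative combinations of vectors of the form $(1,\dots,1,0,\dots,0)$. For two such vectors the claim reads $\sum_{i\le q,\,k\le r}U_{ik}^2\le\min(q,r)$. This holds because the rows and columns of $U$ are unit vectors.
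\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Haar measure is invariant under multiplication on both sides, so we may assume that $A^\top A=\mathrm{diag}(\beta_i)$ and $C=\mathrm{diag}(\gamma_i)$. Let $M=UCU^\top$. Since $\Tr(C)=\Tr(M)$, the deviation \eqref{eq:dev} equals $Z/m$, where
\begin{equation}\label{eq:Z}
Z=\sum_i\beta_iM_{ii}-\frac1n\sum_{i,j}\beta_iM_{jj}
=\frac1n\sum_{i<j}(\beta_i-\beta_j)(M_{ii}-M_{jj}).
\end{equation}
We have $\partial_{ij}M_{ii}=2M_{ij}=-\partial_{ij}M_{jj}$, and the rotation fixes the other diagonal entries. Thus
\[
\partial_{ij}Z=2(\beta_i-\beta_j)M_{ij},
\qquad\text{while}\qquad
\partial_{ij}M_{ij}=M_{jj}-M_{ii}.
\]
For $t\in\R$, Lemma~\ref{lem:parts} with $F=M_{ij}e^{tZ}$ now gives
\[
\E\bigl[(M_{ii}-M_{jj})\,e^{tZ}\bigr]=2t(\beta_i-\beta_j)\,\E\bigl[M_{ij}^2\,e^{tZ}\bigr].
\]
Multiply by $(\beta_i-\beta_j)/n$ and sum over $i<j$. By \eqref{eq:Z}, the function $\varphi(t)=\E e^{tZ}$ satisfies
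\begin{equation}\label{eq:stein}
\varphi'(t)=\frac{2t}{n}\,\E\bigl[\Gamma e^{tZ}\bigr],
\qquad
\Gamma:=\sum_{i<j}(\beta_i-\beta_j)^2M_{ij}^2 .
\end{equation}
For $i<j$ we have $0\le\beta_i-\beta_j\le\beta_i$. Using $M^2=UC^2U^\top$ and Lemma~\ref{lem:rearr}, we get
\[
0\le\Gamma\le\sum_{i,j}\beta_i^2M_{ij}^2=\sum_i\beta_i^2(M^2)_{ii}=\sum_{i,k}\beta_i^2\gamma_k^2U_{ik}^2\le S .
\]
Hence $|(\log\varphi)'(t)|\le2|t|S/n$. Integrating from $\varphi(0)=1$ yields
\[
\E e^{tZ}\le e^{St^2/n}\qquad\text{for all }t\in\R .
\]
If $S=0$, then $A=0$ or $C=0$, and so $Z=0$. Otherwise, Markov's inequality for $e^{tZ}$ and $e^{-tZ}$ with $t=n\eps/(2\sqrt S)$ gives
\[
\Pr\bigl(|Z|>\eps\sqrt S\bigr)\le2\exp\bigl(-t\eps\sqrt S+St^2/n\bigr)=2\exp(-n\eps^2/4).\qedhere
\]
\end{proof}

\begin{remark}
Of the four lemmas in the proof of \citet{jhpw}, only the trace inequality remains, as Lemma~\ref{lem:rearr}. We need neither concentration on $SO(n)$, nor Orlicz norms, nor eigenvalue bounds for convex combinations of orthogonal matrices. There is also no separate computation of the mean, and no passage from $SO(n)$ to $O(n)$. The reason so little is required is that $\sum_{i<j}\partial_{ij}^2Z=-2nZ$. That is, $Z$ is an eigenfunction of the Laplacian, and its eigenvalue supplies the factor $n$ that otherwise comes from curvature.
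\end{remark}

\subsection{Nonlinear trace functionals}\label{sec:nonlinear}

We turn to the bound behind the Schatten-norm Delta estimators. The next statement is Theorem~2.9 of \citet{jhpw}, again with an explicit constant.

\begin{theorem}\label{thm:nonlinear}
In the setting of Definition~\ref{def:model}, for every real $p\ge1$ and every $\eps\ge0$,
\[
\Bigl|\tau_m\bigl((AUCU^\top A^\top)^p\bigr)-\E\,\tau_m\bigl((AUCU^\top A^\top)^p\bigr)\Bigr|
\le\frac{p\eps}{m}\sqrt{\sum_{i=1}^n\beta_i^{2p}\gamma_i^{2p}}
\]
with probability at least $1-2\exp\bigl(-n\eps^2/(96\pi^2)\bigr)$.
\end{theorem}

Write $\langle H,K\rangle=\Tr(H^\top K)$, $B=A^\top A$, $S_p=\sum_i(\beta_i\gamma_i)^{2p}$, and
\[
g(U):=\Tr\bigl((AUCU^\top A^\top)^p\bigr)=\Tr\bigl((TT^\top)^p\bigr),\qquad T:=B^{1/2}UC^{1/2}.
\]
The two traces agree because $AUCU^\top A^\top$ and $TT^\top$ both have the same nonzero eigenvalues as $T^\top T$. We will join two independent rotations by a path whose position is independent of its angular velocity. This calls for one lemma on the velocity and one on the gradient of $g$. The first is the computation of Section~\ref{sec:linear} for skew-symmetric matrices.

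\begin{lemma}\label{lem:skew}
Let $n\ge3$. Let $K$ be a random skew-symmetric matrix of operator norm at most $\pi$ whose law is invariant under conjugation by $SO(n)$. Then for every fixed $H\in\R^{n\times n}$,
\[
\E e^{\langle H,K\rangle}\le\exp\Bigl(\frac{2\pi^2\norm{H}_F^2}{n-2}\Bigr).
\]
\end{lemma}

\begin{proof}
Let $Z=\langle H,K\rangle$. We may replace $H$ by its skew-symmetric part, which preserves $Z$ and does not increase $\norm{H}_F$. An entry $K_{kl}$ with $k\ne l$ is fixed by the rotation of the $(i,j)$ plane unless $\{i,j\}$ and $\{k,l\}$ share exactly one index. For each of these $2(n-2)$ planes it becomes $K_{kl}\cos\theta$ plus a multiple of $\sin\theta$, so that $\partial_{ij}^2K_{kl}=-K_{kl}$. Also, $\partial_{ij}Z=\langle H,J_{ij}K-KJ_{ij}\rangle=2(KH-HK)_{ij}$. Therefore
\[
\sum_{i<j}\partial_{ij}^2Z=-2(n-2)Z,
\qquad
\sum_{i<j}(\partial_{ij}Z)^2=2\norm{KH-HK}_F^2\le8\pi^2\norm{H}_F^2 .
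\]
Apply Lemma~\ref{lem:parts} with $F=(\partial_{ij}Z)e^{tZ}$ and sum over $i<j$. For $\varphi(t)=\E e^{tZ}$ and $t\ge0$, this gives
\[
2(n-2)\varphi'(t)=t\,\E\Bigl[\sum_{i<j}(\partial_{ij}Z)^2e^{tZ}\Bigr]\le8\pi^2t\norm{H}_F^2\,\varphi(t).
\]
Integrate $(\log\varphi)'$ over $[0,1]$.
\end{proof}

The gradient bound is the one stated by \citet{jhpw}. We derive it by the classical singular value argument of \citet{weyl} and \citet{horn}.

\begin{lemma}\label{lem:grad}
For every $U\in O(n)$ we have $\norm{\nabla g(U)}_F^2\le4p^2S_p$.
\end{lemma}

\begin{proof}
For $h\in C^1(\R)$, the function $N\mapsto\Tr\,h(N)$ on symmetric matrices is $C^1$ with gradient $h'(N)$. (This is clear for polynomials, and follows in general by approximating $h$ and $h'$ uniformly on compact intervals.) Taking $h(x)=x|x|^{p-1}$, we find that $g$ is $C^1$ on $\R^{n\times n}$, with
\[
\nabla g(U)=2pG,\qquad G:=B^{1/2}\,(TT^\top)^{p-1}T\,C^{1/2}.
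\]
Let $\Pi_k$ denote the product of the $k$ largest singular values of a matrix. It is the largest factor by which the matrix expands $k$-dimensional volume, so it is submultiplicative. Put $w_k=\prod_{i\le k}(\beta_i\gamma_i)^{1/2}$, so that $\Pi_k(T)\le w_k$. The singular values of $(TT^\top)^{p-1}T$ are those of $T$ raised to the power $2p-1$, and hence
\[
\Pi_k(G)\le w_k\,\Pi_k(T)^{2p-1}\le w_k^{2p}.
\]
Let $x_1\ge\dots\ge x_r>0$ be the nonzero squared singular values of $G$, let $x_{r+1}=0$, and let $y_i=(\beta_i\gamma_i)^{2p}$. We have shown that $\prod_{i\le k}(y_i/x_i)\ge1$ for each $k\le r$. The inequality $u-1\ge\log u$ and summation by parts give
\[
\sum_{i\le r}(y_i-x_i)\ge\sum_{i\le r}x_i\log\frac{y_i}{x_i}
=\sum_{k\le r}(x_k-x_{k+1})\log\prod_{i\le k}\frac{y_i}{x_i}\ge0 .
\]
Thus $\norm{G}_F^2=\sum_{i\le r}x_i\le S_p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonlinear}]
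We must bound the probability that $|g(U)-\E g|>p\eps\sqrt{S_p}$. On $O(n)$ we have $0\le g\le n(\beta_1\gamma_1)^p\le n\sqrt{S_p}$. This settles the case $S_p=0$. It also settles $n\le2$, where the claimed inequality always holds if $\eps\ge2$ and the claimed probability is negative if $\eps<2$. Assume then that $S_p>0$ and $n\ge3$.

As before, we may take $C$ diagonal. Changing the sign of the first column of $U$ then preserves $UCU^\top$ and exchanges the two components of $O(n)$. So we may take $U$ to be Haar-distributed on $SO(n)$.

Let $W$ be an independent copy of $U$. Almost surely $-1$ is not an eigenvalue of $W$, because $\det(I+W)$ is a nonzero real-analytic function on the connected manifold $SO(n)$. Let $K$ be the principal logarithm of $W$. It is real and skew-symmetric, and its eigenvalues have modulus less than $\pi$. Since the principal logarithm commutes with conjugation, $K$ satisfies the hypotheses of Lemma~\ref{lem:skew}. Along the path $U_s=Ue^{sK}$,
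\[
g(UW)-g(U)=\int_0^1\bigl\langle U_s^\top\nabla g(U_s),K\bigr\rangle\,ds .
\]
The endpoint $UW$ is Haar-distributed and independent of $U$. Two applications of Jensen's inequality therefore give, for $t\in\R$,
\[
\E e^{t(g(U)-\E g)}\le\E e^{t(g(UW)-g(U))}
\le\int_0^1\E\exp\bigl\langle t\,U_s^\top\nabla g(U_s),K\bigr\rangle\,ds .
\]
For each fixed $s$, the conditional law of $U_s$ given $K$ is Haar measure, so $U_s$ and $K$ are independent. Conditioning on $U_s$, and using Lemmas~\ref{lem:skew} and~\ref{lem:grad} together with $n-2\ge n/3$, we obtain
\[
\E e^{t(g(U)-\E g)}\le\exp\bigl(24\pi^2p^2S_p\,t^2/n\bigr).
\]
Markov's inequality with $t=\pm n\eps/(48\pi^2p\sqrt{S_p})$ completes the proof.
\end{proof}

\begin{remark}
The derivation of the gradient bound in \citet{jhpw} passes through the inequality $\Tr(N^\top N)\le\Tr(N^2)$ for $N=(BUCU^\top)^p$. Since $\Tr(N^\top N)-\Tr(N^2)=\frac12\norm{N-N^\top}_F^2$, that step is valid only when $N$ is symmetric. Lemma~\ref{lem:grad} avoids the step and confirms the bound they state.
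\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have proved the main concentration bound of \citet{jhpw} for the linear trace method from the invariance of Haar measure and one-variable calculus. The proof gives the constant $1/4$, and with it a computable confidence interval for the population Delta estimator. The same integration by parts, applied to the logarithm of a random rotation, also yields their bound for nonlinear trace functionals. We have not tried to optimize either constant.

\end{document}
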